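# Existence of Solutions to Generalized Vector Quasi-variational-like Inequalities under an Euler Characteristic Condition on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study generalized vector quasi-variational-like inequalities in a Hausdorff topological vector space. The constraint mapping has convex values and compactly open lower sections. The other data satisfy semicontinuity and diagonal convexity assumptions on its fixed point set, which we call the feasible set. Using a maximal element theorem for nonconvex compact pairs, we obtain solutions under a boundary condition imposed only at feasible points, provided that suitable compact truncations of the feasible set have nonzero relative Euler characteristic. The hypotheses of Gao and Feng yield truncations for which this number is 1, so their theorem is a special case. For compact feasible sets we find the best lower bound on the number of solutions that depends only on the homotopy type.

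**Key words:** generalized vector quasi-variational-like inequality, maximal element theorem, escaping sequence, open lower section, Euler characteristic

**MR subject classification:** 49J40, 54C60, 55M20

## 1 Introduction

Vector variational inequalities go back to Giannessi [1]. Set-valued and quasi-variational versions were considered by Ding [2], Peng and Rong [3] and Xiao *et al.* [4]. Gao and Feng [5] extended results of [3, 4] under an escaping sequence condition, for a constraint mapping $D$ with nonempty convex values, compactly open lower sections and closed fixed point set $W$. Coercivity conditions that need no countable exhaustion are used for quasi-equilibrium problems by Ding [6], and lower semicontinuous constraints are treated in [7, 8]. The noncompact results in [5–7] require $D(x)$ to meet a compact set also when $x\notin W$. In another direction, Ben-El-Mechaiekh and Kryszewski [9] found zeros of tangent fields on compact neighborhood retracts of nonzero Euler characteristic in normed spaces. Versions with an exit set appear in [10, 11], and a converse for epi-Lipschitz sets in [12].

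In this paper, we show that a mapping $D$ with convex values and compactly open lower sections is automatically tangent to the compact, relatively open parts of $W$, also after truncation. These parts have a well-defined Euler characteristic, although no norm, local convexity or regularity of $W$ is assumed. Under semicontinuity and diagonal convexity on $W$, we deduce that a boundary condition at feasible points gives a solution whenever a relative Euler characteristic is nonzero (Theorem 3.1). The domain may be nonconvex, $D$ may have empty values, and the problem may be noncoercive. Both theorems of [5] follow from the case of Euler characteristic 1 (Theorem 3.3). We also show that the escaping condition of [5] can be restricted to feasible sequences in the plane, when the truncations meet $W$, but not in $\mathbf R^3$. We keep the assumption of compactly open lower sections throughout, so the results of [7, 8] are not contained in ours.

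## 2 Preliminaries

Let $X$ be a nonempty subset of a real Hausdorff topological vector space $E$, and let $Z$ be a topological vector space. The space $L(E,Z)$ of continuous linear operators carries a given topology, for instance a $\sigma$-topology. Let $\eta:X\times X\to E$ and $D:X\to2^X$. Let $T:X\to2^{L(E,Z)}$, $A:L(E,Z)\to2^{L(E,Z)}$ and $H:X\times X\to2^Z$ have nonempty values, and let each $C(x)\subseteq Z$ be a convex cone with nonempty interior. Write
$$W=\{x\in X:x\in D(x)\},\qquad F(x,s,y)=\langle As,\eta(y,x)\rangle+H(x,y).$$
The generalized vector quasi-variational-like inequality problem (GVQVLIP) of [5] asks for $\bar x\in W$ such that each $y\in D(\bar x)$ admits $\bar s\in T(\bar x)$ with
$$F(\bar x,\bar s,y)\nsubseteq-\operatorname{int}C(\bar x).\tag{2.1}$$
The solution is *strong* if one $\bar s$ serves for all $y\in D(\bar x)$. We note three special cases.

(i) For $D\equiv X$ one obtains the problem of [4].

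(ii) For $A$ the identity and $H\equiv\{0\}$ one obtains the problem of [3].

(iii) For $E=\mathbf R^d$, $Z=\mathbf R$ and single-valued $T$, the problem includes
$$\bar x\in D(\bar x),\qquad \langle T(\bar x),y-\bar x\rangle\ge0\quad\text{for all }y\in D(\bar x).\tag{2.2}$$

Put
$$P(x,s)=\{y\in X:F(x,s,y)\subseteq-\operatorname{int}C(x)\},\qquad P(x)=\bigcap_{s\in T(x)}P(x,s).$$
Then $x\in W$ is a solution exactly when $D(x)\cap P(x)=\emptyset$. It is a strong solution exactly when $D(x)\cap P(x,s)=\emptyset$ for some $s\in T(x)$.

The *lower sections* of $G:\Gamma\to2^E$ are the sets $\{\gamma:y\in G(\gamma)\}$. A subset of $\Gamma$ is *compactly open* if its trace on each compact set is relatively open. A *finite selection* of $G$ is a finite sum $f=\sum\varphi_iy_i$, where $\{\varphi_i\}$ is a continuous partition of unity on $\Gamma$ and $y_i\in G(\gamma)$ for all $\gamma$ in the closed support of $\varphi_i$. Thus $f(\gamma)\in\operatorname{co}G(\gamma)$. As in Browder [13], a finite selection exists if $\Gamma$ is compact Hausdorff and $G$ has nonempty values and open lower sections.

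A *polytope* is the convex hull of a nonempty finite set; its topology is Euclidean. We use Čech cohomology with rational coefficients. The Euler characteristic is denoted by $\chi$, with $\chi(\emptyset)=0$. A space is *acyclic* if it has the cohomology of a point. ENR means Euclidean neighborhood retract. We use the fixed point index on ENRs and its standard properties [14].

**Definition 2.1** [15] *Let $X$ be the union of an increasing sequence $\{X_n\}$. A sequence $\{x_n\}$ in $X$ is escaping if, for every $k$, we have $x_n\notin X_k$ for all large $n$.*

The next notion is a variant of Rockafellar's hypertangent cone [16], with a fixed target point in place of a fixed direction.

**Definition 2.2** *For a closed set $R\subseteq E$ and $x\in E$, let $I_R(x)$ consist of those $y\in E$ for which there are an open neighborhood $U$ of $x$ and $\tau\in(0,1)$ with*
$$(1-t)w+ty\in R\qquad\text{for all }w\in U\cap R,\ t\in[0,\tau].$$
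*We call $R$ locally star-shaped if it is closed and $x\in I_R(x)$ for all $x\in R$.*

The first three lemmas are classical.

**Lemma 2.1** [14, 17] (i) *A compact locally contractible subset of $\mathbf R^d$ is an ENR, and its total cohomology is finite-dimensional.*

(ii) *If $M_1$, $M_2$ and $M_1\cap M_2$ are compact ENRs in $\mathbf R^d$, then so is $M_1\cup M_2$, and $\chi(M_1\cup M_2)=\chi(M_1)+\chi(M_2)-\chi(M_1\cap M_2)$.*

(iii) *The cohomology of the intersection of a decreasing sequence of compact Hausdorff spaces is the direct limit of their cohomologies.*

**Lemma 2.2** [18–20] *Let $M$ be a compact ENR with $\chi(M)\ne0$ and $\Gamma$ a compact Hausdorff space. If $p,q:\Gamma\to M$ are homotopic continuous mappings and all fibers of $p$ are acyclic, then $p(\gamma)=q(\gamma)$ for some $\gamma$.*

This is the Lefschetz coincidence theorem for Vietoris mappings, since the Lefschetz number of $(p,q)$ is $\chi(M)$.

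**Lemma 2.3** (Hopf, see [21]) *Let $\Omega\subseteq\mathbf R^d$ be bounded, open and connected, and let $v:\overline\Omega\to\mathbf R^d$ be continuous with no zero on $\partial\Omega$. Then $v|_{\partial\Omega}$ has a continuous extension to $\overline\Omega$ with no zero if $\deg(v,\Omega,0)=0$, and with exactly one zero otherwise.*

This form reduces to the case of a ball by making the zeros finite in number and moving them into a ball in $\Omega$.

**Lemma 2.4** *Let $R,S\subseteq E$ be closed.*

(i) *$I_R$ has convex values and open lower sections, and $I_R(x)=E$ for $x\notin\partial R$.*

(ii) *$I_R(x)\cap I_S(x)\subseteq I_{R\cap S}(x)\cap I_{R\cup S}(x)$, and $R\subseteq I_R(x)$ if $R$ is convex. Hence closed convex sets are locally star-shaped, and so are finite unions and intersections of locally star-shaped sets.*

(iii) *Let $w\in R$, $w_t=(1-t)w+ty$ and $0\le\tau\le1$. If $y\in I_R(w_t)$ for all $t\in[0,\tau]$, then $w_t\in R$ for all $t\in[0,\tau]$.*

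(iv) *Let $\Gamma$ be compact Hausdorff, $p:\Gamma\to E$ continuous, and $f$ a finite selection of $I_R\circ p$. Put $g_t=(1-t)p+tf$. Then there is $\tau\in(0,1)$ such that $g_t(p^{-1}(R))\subseteq R$ for $0\le t\le\tau$.*

*Proof.* In (i) and (ii), only convexity does not follow directly from the definition. Let $y=ay_1+(1-a)y_2$ with $y_1,y_2\in I_R(x)$ and $0\le a\le1$. For small $t\ge0$ put
$$t_2=(1-a)t,\qquad t_1=\frac{at}{1-t_2},\qquad w'=(1-t_1)w+t_1y_1.$$
If $w\in R$ is near $x$, then $w'$ lies in $R$ and is near $x$. Hence $(1-t)w+ty=(1-t_2)w'+t_2y_2\in R$.

(iii) Since $R$ is closed, there is a largest $a\in[0,\tau]$ such that $w_t\in R$ on $[0,a]$. If $a<\tau$, then $y\in I_R(w_a)$ gives $w_{a+u(1-a)}=(1-u)w_a+uy\in R$ for all small $u>0$, a contradiction.

(iv) Write $f=\sum\varphi_iy_i$. The set $\{(\gamma,t):y_i\in I_R(g_t(\gamma))\}$ is open and contains $\operatorname{supp}\varphi_i\times\{0\}$. By compactness it contains $\operatorname{supp}\varphi_i\times[0,\tau]$, with one $\tau\in(0,1)$ for all $i$. Convexity gives $f(\gamma)\in I_R(g_t(\gamma))$ for all $\gamma$ and $t\le\tau$. Now apply (iii). ∎

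The next lemma is the automatic tangency mentioned in the introduction.

**Lemma 2.5** *Let $D$ have convex values and compactly open lower sections. Let $R\subseteq E$ be closed, and let $Y$ be a compact, relatively open subset of $W\cap R$. Then*
$$D(x)\cap I_R(x)\subseteq I_Y(x),\qquad x\in X.$$
*In particular, if $R$ is locally star-shaped, then so is $Y$.*

*Proof.* We may assume $x\in Y$. Let $y\in D(x)\cap I_R(x)$ and write $w_t=(1-t)w+ty$. Choose a compact neighborhood $Y_0$ of $x$ in $Y$ and $\tau\in(0,1)$ such that $y\in D(w)$ and $w_t\in R$ for $w\in Y_0$, $t\in[0,\tau]$. Since $w,y\in D(w)$, the segment $[w,y]$ lies in $D(w)\subseteq X$. So the points $w_t$ form a compact subset of $X$, and $\{(w,t):y\in D(w_t)\}$ is open in $Y_0\times[0,\tau]$. It contains $Y_0\times\{0\}$. After decreasing $\tau$, we therefore have $y\in D(w_t)$ for all $w\in Y_0$, $t\in[0,\tau]$.

Fix $w\in Y_0$, and let $a\in[0,\tau]$ be largest such that $w_t\in Y$ on $[0,a]$. Suppose $a<\tau$. Since $w_a\in D(w_a)$ and $[w,y]$ is compact, $w_a\in D(w_t)$ for all $t>a$ close to $a$. For these $t$,
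$$w_t\in[w_a,y]\subseteq D(w_t).$$
Thus $w_t\in W\cap R$, and relative openness gives $w_t\in Y$ for $t$ close to $a$. This is a contradiction, so $y\in I_Y(x)$. For the last assertion take $y=x$. ∎

**Lemma 2.6** *Let $Y\subseteq E$ be compact and locally star-shaped. For every polytope $\Delta$, the set $Y\cap\Delta$ is an ENR. Moreover, there is a finite set $N_Y\subseteq Y$ such that the inclusion $Y\cap\Delta\to Y$ induces an isomorphism in cohomology whenever $\Delta\supseteq N_Y$. In particular, $\chi(Y)$ is defined and $Y$ has finitely many components.*

*Proof.* Let $x\in Y\cap\Delta$. By Lemma 2.4, $x\in I_{Y\cap\Delta}(x)$. Hence there is $\tau>0$ such that, for every small Euclidean ball $B$ about $x$ in $\Delta$, the mappings $w\mapsto(1-t)w+tx$ with $0\le t\le\tau$ preserve $Y\cap B$. By iteration, $Y\cap B$ is star-shaped about $x$. So $Y\cap\Delta$ is an ENR by Lemma 2.1.

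Assume $Y\neq\emptyset$. Take a finite selection $f=\sum\varphi_iy_i$ of $x\mapsto I_Y(x)\cap Y$ on $Y$, and put $N_Y=\{y_i\}$. By Lemma 2.4(iv), there is $\tau\in(0,1)$ such that $g_t=(1-t)\mathrm{id}+tf$ maps $Y$ into $Y$ for $0\le t\le\tau$. For $\Delta\supseteq N_Y$ and $k\ge0$, set
$$Y_k=Y\cap\{(1-a)u+aw:\ u\in\Delta,\ w\in Y,\ 0\le a\le(1-\tau)^k\}.$$
These compact sets decrease from $Y_0=Y$. By compactness of $\Delta\times Y\times[0,1]$, their intersection is $Y\cap\Delta$.

If $x=(1-a)u+aw\in Y_k$, then $g_t(x)=(1-a')u'+a'w$ with $a'=(1-t)a$ and $u'\in\Delta$. Therefore $g_t(Y_k)\subseteq Y_k$ for $0\le t\le\tau$, and $g_\tau(Y_k)\subseteq Y_{k+1}$. So each inclusion $Y_{k+1}\to Y_k$ is a homotopy equivalence, with homotopy inverse $g_\tau$. Lemma 2.1(iii) completes the proof. ∎

**Lemma 2.7** *Let $Y$ be a nonempty locally star-shaped subset of a polytope $\Delta$, and let $f:\Delta\to\Delta$ be a finite selection of $I_Y$. Then $Y\cap\operatorname{Fix}f$ is open and closed in $\operatorname{Fix}f$, and its fixed point index is $\chi(Y)$.*

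*Proof.* Write $f=\sum\varphi_iy_i$. Choose $\delta>0$ such that $y_i\in I_Y(z)$ whenever $z\in\Delta$ is within distance $\delta$ of $\operatorname{supp}\varphi_i$. By Lemma 2.6, there are an open neighborhood $U$ of $Y$ in $\Delta$ and a retraction $r:U\to Y$ with $|r(x)-x|<\delta$. For $x\in U$ we then have $f(x)\in I_Y(z)$ for all $z\in[r(x),x]$.

If $x=(1-t)r(x)+tf(x)$ with $t\in[0,1]$, Lemma 2.4(iii) gives $x\in Y$. So all fixed points of the homotopy $(1-t)r+tf:U\to\Delta$ lie in the compact set $Y$. By homotopy invariance, commutativity and normalization,
$$\operatorname{ind}(f,U)=\operatorname{ind}(r,U)=\operatorname{ind}(\mathrm{id}_Y,Y)=\chi(Y).\qquad∎$$

The following maximal element theorem is modeled on the relative Lefschetz theorem of Bowszyc [22].

**Lemma 2.8** *Let $V\subseteq Y$ be compact locally star-shaped subsets of $E$ with $\chi(Y)\ne\chi(V)$. Let $\Gamma$ be compact Hausdorff, and let $p:\Gamma\to Y$ be continuous with acyclic fibers. Suppose that $G:\Gamma\to2^E$ has open lower sections and $p(\gamma)\notin\operatorname{co}G(\gamma)$ for all $\gamma$. Then there is $\gamma$ such that $x=p(\gamma)$ satisfies*
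$$x\in\overline{Y\setminus V},\qquad G(\gamma)\cap I_Y(x)\cap I_V(x)=\emptyset.$$

*Proof.* Suppose not, and put $Y^*=\overline{Y\setminus V}$. With $x=p(\gamma)$, define
$$G'(\gamma)=\begin{cases}G(\gamma)\cap I_Y(x)\cap I_V(x),&x\in Y^*;\\ I_Y(x)\cap I_V(x),&x\notin Y^*.\end{cases}$$
This mapping has open lower sections because $Y^*$ is closed. Its values are nonempty, since in the second case they contain $x$. Let $f=\sum\varphi_iy_i$ be a finite selection of $G'$. Then
$$f(\gamma)\ne p(\gamma)\qquad\text{whenever }p(\gamma)\in Y^*.\tag{2.3}$$
By Lemma 2.4(iv), there is $\tau\in(0,1)$ such that $g_t=(1-t)p+tf$ maps $\Gamma$ into $Y$ and $p^{-1}(V)$ into $V$ for $0\le t\le\tau$.

Let $\Delta$ be a polytope containing $N_Y$, $N_V$ and all $y_i$. Put $Y'=Y\cap\Delta$, $V'=V\cap\Delta$ and
$$M=(Y'\times\{1\})\cup(V'\times\mathbf S^1),$$
where $\mathbf S^1$ is the unit circle in $\mathbf C$. By Lemmas 2.1 and 2.6, $M$ is a compact ENR with $\chi(M)=\chi(Y)-\chi(V)\ne0$.

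Choose a continuous $\psi:Y'\to[0,1]$ whose zero set is $Y^*\cap\Delta$. On the compact space $\Gamma'=\{(\gamma,\zeta):(p(\gamma),\zeta)\in M\}$ define
$$q_t(\gamma,\zeta)=\big(g_{t\tau}(\gamma),\ e^{it\psi(p(\gamma))}\zeta\big),\qquad0\le t\le1.$$
If $p(\gamma)\in V'$, this point lies in $V'\times\mathbf S^1$. Otherwise $\zeta=1$ and $\psi(p(\gamma))=0$, so it lies in $Y'\times\{1\}$. Thus $q_t$ is a homotopy into $M$.

The fibers of $q_0$ are homeomorphic to fibers of $p$. By Lemma 2.2, $q_0$ and $q_1$ agree at some $(\gamma,\zeta)$. The first coordinate gives $f(\gamma)=p(\gamma)$, and the second gives $\psi(p(\gamma))=0$. This contradicts (2.3). ∎

**Lemma 2.9** *Let $X$ be the union of an increasing sequence $\{X_n\}$, and let $\emptyset\ne Q_n\subseteq X_n$. If no sequence with $x_n\in Q_n$ for all $n$ is escaping, then there is $k$ such that $Q_n\subseteq X_k$ for infinitely many $n$.*

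*Proof.* Choose $x_n\in Q_n$ maximizing $\min\{j:x\in X_j\}$ over $x\in Q_n$. Some $X_k$ contains $x_n$ for infinitely many $n$, and it then contains $Q_n$ for those $n$. ∎

## 3 Existence Results

We use the following assumptions. Only the first involves infeasible values of $x$.

$(H_1)$ $D$ has convex, possibly empty, values and compactly open lower sections.

$(H_2)$ The set $\{(x,z)\in W\times Z:z\in\operatorname{int}C(x)\}$ is open in $W\times Z$. The mapping $T|_W$ is upper semicontinuous with compact values. For each $y\in X$, the mapping $F(\cdot,\cdot,y)$ is upper semicontinuous with compact values on the graph of $T|_W$.

$(H_3)$ $x\notin\operatorname{co}(D(x)\cap P(x))$ for all $x\in W$.

**Theorem 3.1** *Assume $(H_1)$–$(H_3)$ and the following condition.*

$(B)$ *There is a compact set $K\subseteq W$ such that, for each finite $N\subseteq X$, there are locally star-shaped sets $R,S\subseteq E$ and a compact, relatively open subset $Y$ of $W\cap R$ satisfying:*

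(a) $\chi(Y)\ne\chi(Y\cap S)$;

(b) *$K\cap S=\emptyset$, and $N\subseteq I_R(x)$ for all $x\in K$;*

(c) *for each $x\in\overline{Y\setminus S}\setminus K$ there is $z\in D(x)\cap I_R(x)\cap I_S(x)$ with*
$$\langle As,\eta(z,x)\rangle+H(x,z)\subseteq-\operatorname{int}C(x)\qquad\text{for all }s\in T(x).$$

*Then GVQVLIP has a solution in $K$. Suppose in addition that $L(E,Z)$ is Hausdorff and that, for all $x\in W$ and $s\in T(x)$, the set $T(x)$ is acyclic and $x\notin\operatorname{co}(D(x)\cap P(x,s))$. Then there is a strong solution in $K$.*

*Proof.* By Lemmas 2.4–2.6, the sets $Y$ and $Y\cap S$ are locally star-shaped, and the numbers in (a) are defined.

We first check that the lower sections of $P$ are open. Let $x\in W$, $s\in T(x)$ and $y\in P(x,s)$. Since $F(x,s,y)$ is compact, $(H_2)$ and the tube lemma give an open set $O\supseteq F(x,s,y)$ with $O\subseteq-\operatorname{int}C(x')$ for all $x'\in W$ near $x$. By upper semicontinuity, $y\in P(x',s')$ for all $(x',s')$ near $(x,s)$ in the graph of $T|_W$. Since $T|_W$ is upper semicontinuous with compact values, a second use of the tube lemma shows that $\{x\in W:y\in P(x)\}$ is open in $W$.

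For the first assertion, let $p$ be the identity of $W$ and $G(x)=D(x)\cap P(x)$. For the second, let $p$ be the projection of the graph of $T|_W$ onto $W$ and $G(x,s)=D(x)\cap P(x,s)$. In both cases, the preimage under $p$ of a compact set is compact Hausdorff, and $G$ has open lower sections on it. Also, $p$ has acyclic fibers and $p(\gamma)\notin\operatorname{co}G(\gamma)$. We must find $\gamma\in p^{-1}(K)$ with $G(\gamma)=\emptyset$.

Suppose there is none. By compactness, some finite $N\subseteq X$ meets $G(\gamma)$ for every $\gamma\in p^{-1}(K)$. Take $R,S,Y$ for this $N$, and put $V=Y\cap S$. Let $x=p(\gamma)\in\overline{Y\setminus V}$. Then there is a point
$$z\in G(\gamma)\cap I_R(x)\cap I_S(x).$$
For $x\notin K$ this follows from (c). For $x\in K$ it follows from (b) and the choice of $N$, because $I_S(x)=E$. As $z\in D(x)$, Lemma 2.5 gives $z\in I_Y(x)$, and then Lemma 2.4(ii) gives $z\in I_V(x)$. This contradicts Lemma 2.8 with $\Gamma=p^{-1}(Y)$. ∎

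**Remark 3.1** The set $R$ is a truncation, and $S$ is a region into which improving directions may lead. For $S=\emptyset$ and a closed convex $R\supseteq N$, condition (b) is automatic, (a) reads $\chi(Y)\ne0$, and in (c) it suffices to find $z$ in $D(x)\cap R$.

**Corollary 3.1** *Under $(H_1)$–$(H_3)$, every compact, relatively open subset $Y$ of $W$ with $\chi(Y)\ne0$ contains a solution. Hence, if $W$ is compact, there are at least $\nu(W)$ solutions, where $\nu(W)$ is the number of components of $W$ with nonzero Euler characteristic.*

*Proof.* Take $K=Y$, $R=E$ and $S=\emptyset$. If $W$ is compact, it has finitely many components by Lemmas 2.5 and 2.6, so each is open in $W$. ∎

We next give a version in which only feasible escaping sequences are tested.

**Theorem 3.2** *Assume $(H_1)$–$(H_3)$. Let $X$ be the union of an increasing sequence of closed convex sets $X_n\subseteq E$, and let each $W\cap X_n$ be compact and have a component with nonzero Euler characteristic. Suppose that*

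$(B_1)$ *for every escaping sequence with $x_n\in W\cap X_n$ for all $n$, there is $m$ with $D(x_m)\cap P(x_m)\cap X_m\ne\emptyset$.*

*Then $(B)$ holds, so GVQVLIP has a solution.*

*Proof.* The constraint mapping $x\mapsto D(x)\cap X_n$ inherits $(H_1)$–$(H_3)$, and its fixed point set is $W\cap X_n$. By Corollary 3.1,
$$Q_n=\{x\in W\cap X_n:D(x)\cap P(x)\cap X_n=\emptyset\}\ne\emptyset.$$
Lemma 2.9 gives $k$ with $Q_n\subseteq X_k$ for infinitely many $n$. Put $K=W\cap X_k$. Given $N$, choose such an $n$ with $N\subseteq X_n$. Then (a)–(c) hold for $R=X_n$, $S=\emptyset$ and a component $Y$ of $W\cap X_n$ with $\chi(Y)\ne0$. ∎

We now compare $(B)$ with earlier coercivity conditions. The first is of the type used in [6], and the second is that of [5].

$(A_0)$ There is a compact $K_0\subseteq X$ such that each finite $N\subseteq X$ lies in a compact convex $R\subseteq X$ with the following property. For all $x\in R\setminus K_0$ we have $D(x)\cap R\ne\emptyset$, and also $D(x)\cap P(x)\cap R\ne\emptyset$ if $x\in W$.

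$(A_1)$ $X$ is the union of an increasing sequence of nonempty compact convex sets $X_n$, and for every escaping sequence with $x_n\in X_n$ for all $n$ there is $m$ with $D(x_m)\cap P(x_m)\cap X_m\ne\emptyset$.

**Theorem 3.3** *Assume $(H_1)$–$(H_3)$, and let $D$ have nonempty values and $W$ be closed in $X$. Then $(A_1)\Rightarrow(A_0)\Rightarrow(B)$. Under $(A_0)$, one can take in $(B)$ a compact convex $R\supseteq N$, $S=\emptyset$ and $Y=W\cap R$, with $\chi(Y)=1$.*

*Proof.* We first show that, for a nonempty compact convex set $R\subseteq X$,
$$D(x)\cap R\ne\emptyset\ \text{ for all }x\in R\quad\Longrightarrow\quad\chi(W\cap R)=1.\tag{3.1}$$
Put $Y=W\cap R$. Let $f=\sum\varphi_iy_i$ be a finite selection of $x\mapsto D(x)\cap R$ on $R$, and let $\Delta=\operatorname{co}(N_Y\cup\{y_i\})\subseteq R$. The mapping $f|_\Delta:\Delta\to\Delta$ has total index 1. Its fixed points lie in $Y\cap\Delta$, since $f(x)\in D(x)$. By Lemmas 2.5 and 2.4(ii), it is a finite selection of $I_{Y\cap\Delta}$. Lemmas 2.7 and 2.6 now give $1=\chi(Y\cap\Delta)=\chi(Y)$.

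Assume $(A_0)$, and put $K=W\cap K_0$. By compactness, we may enlarge a given $N$ to a nonempty finite set meeting $D(x)$ for every $x\in K_0$. The corresponding $R$ satisfies the premise of (3.1). Hence $(B)$ holds in the stated form.

Assume $(A_1)$, and put $Q_n=\{x\in X_n:D(x)\cap P(x)\cap X_n=\emptyset\}$. If $D(x)\cap X_n=\emptyset$ for some $x\in X_n$, then $x\in Q_n$. Otherwise $\chi(W\cap X_n)=1$ by (3.1), and Corollary 3.1 applied to $D(\cdot)\cap X_n$ gives $Q_n\ne\emptyset$. By Lemma 2.9, there is $k$ with $Q_n\subseteq X_k$ for infinitely many $n$. So $(A_0)$ holds with $K_0=X_k$ and $R=X_n$ for a large such $n$. ∎

**Remark 3.2** Theorems 3.1 and 3.2 of [5] follow from Theorems 3.1 and 3.3 above. Indeed, in [5] the mapping $x\mapsto Z\setminus(-\operatorname{int}C(x))$ is upper semicontinuous with closed values, so it has closed graph. This is the first part of $(H_2)$. All other assumptions except $(H_3)$ are made there explicitly.

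In Theorem 3.1 of [5], $\eta$ is affine in its first argument, $\eta(x,x)=0$, and $\sum\alpha_iH(x,y_i)\nsubseteq-\operatorname{int}C(x)$ for every convex combination $x=\sum\alpha_iy_i$. If all $y_i$ belonged to $P(x,s)$, then for $l\in As$ and arbitrary $h_i\in H(x,y_i)$ we would have
$$\sum\alpha_ih_i=\sum\alpha_i\big(\langle l,\eta(y_i,x)\rangle+h_i\big)\in-\operatorname{int}C(x),$$
a contradiction. Thus $x\notin\operatorname{co}P(x,s)$, which implies $(H_3)$. In Theorem 3.2 of [5], condition (i) places the auxiliary mapping inside $-\operatorname{int}C(x)$ at each $(x,y)$ with $y\in P(x)$, and condition (ii) then gives $x\notin\operatorname{co}P(x)$.

In the plane, the topological assumption of Theorem 3.2 can be dropped for constraint mappings with nonempty values.

**Theorem 3.4** *Let $E=\mathbf R^2$, assume $(H_1)$–$(H_3)$, and let $D$ have nonempty values. Let $X$ be the union of an increasing sequence of closed convex sets $X_n$, with each $W\cap X_n$ nonempty and compact. If $(B_1)$ holds, then GVQVLIP has a solution.*

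*Proof.* By Theorem 3.2, it suffices to show that $W\cap R$, where $R=X_n$, has a component with $\chi=1$. Call a bounded complementary component of a compact set a *hole*. By Alexander duality, a compact connected plane set with $h$ holes has $\chi=1-h$. By Lemmas 2.5 and 2.6, $W\cap R$ has finitely many components, each with finitely many holes.

Suppose that every component has a hole. Among all these holes choose one, $O$, minimal under inclusion, and let it belong to the component $Y_0$. Then $O\subseteq\operatorname{co}Y_0\subseteq R$. Also $O\cap W=\emptyset$. Otherwise $O$ would contain another component, whose holes would lie properly inside $O$ because $\mathbf R^2\setminus O$ is connected and unbounded.

The set $Y_1=Y_0\cup O$ is compact and connected, and $\chi(Y_1)=\chi(Y_0)+1$. Define $D_1=X$ on $O$ and $D_1=D$ elsewhere. Then $D_1$ satisfies $(H_1)$ and has fixed point set $W\cup O$, and $Y_1$ is open in $(W\cup O)\cap R$.

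Put $G(x)=D(x)\cap I_R(x)$ for $x\in Y_1$ and $G(x)=\mathbf R^2$ otherwise. This mapping has open lower sections. Its values are nonempty, since $x\in G(x)$ on $Y_0$ and $I_R(x)=\mathbf R^2$ on $O$. By Lemma 2.5, applied to $D$ and to $D_1$, both $Y_0$ and $Y_1$ are locally star-shaped and $G\subseteq I_{Y_0}\cap I_{Y_1}$.

By compactness, some polytope $\Delta\supseteq Y_1$ meets all values of $G$. Let $f$ be a finite selection of $G(\cdot)\cap\Delta$ on $\Delta$. It has no fixed point in $O$, because $f(x)\in D(x)$ there. Hence $Y_0\cap\operatorname{Fix}f=Y_1\cap\operatorname{Fix}f$, and Lemma 2.7 gives $\chi(Y_0)=\chi(Y_1)$, a contradiction. ∎

The first example shows that Theorem 3.2 applies where $(A_0)$ and $(A_1)$ fail, and that Theorem 3.4 is false in $\mathbf R^3$.

**Example 3.1** Let $X=\mathbf R^3$, with points $x=(x',x_3)$, and let $k\ge1$. Put
$$c_j=(4j-2,0)\quad(1\le j\le k),\qquad\rho(x)=\min_j\|x'-c_j\|_\infty,$$
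and let $\Pi=[0,4k]\times[-2,2]\times[-1,1]$. Let $D(x)$ consist of all $y$ obeying three rules:

(1) $y\in\Pi$ if $\rho(x)\ge1$;

(2) $\langle a,y'-c_j\rangle\ge1$ whenever $a\in\{\pm e_1,\pm e_2\}$ and $\frac12\le\langle a,x'-c_j\rangle=\|x'-c_j\|_\infty\le1$;

(3) $y_3>x_3$ if $\rho(x)\le\frac12$.

The values are convex, and a fixed $y$ violates the rules on a closed set of $x$. So $(H_1)$ holds. The values are also nonempty. For $\rho(x)>1$ we have $D(x)=\Pi$. For $\|x'-c_j\|_\infty\le1$ we can take $y'=2x'-c_j$ and a suitable $y_3$. The rules give
$$W=\{x\in\Pi:\rho(x)\ge1\},$$
a connected compact set with $\chi(W)=1-k$.

If $k\ge2$, every problem satisfying $(H_2)$ and $(H_3)$ has a solution. Yet neither $(A_0)$ nor $(A_1)$ can hold, since Theorem 3.3, with $N$ the vertex set of $\Pi$, would give $\chi(W)=1$.

If $k=1$, put $u=x'-c_1$, let $J$ be the rotation through a right angle, and consider (2.2) with
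$$T(x)=-\Big(Ju+\big(\tfrac32-\|u\|_\infty\big)u,\ 0\Big).$$
For $x\in W$, let $y-x$ be $(u,0)$ if $\|u\|_\infty=1$, be $(-u/2,0)$ if $\|u\|_\infty=2$, and be a small positive multiple of $(Ju,0)$ otherwise. In each case $y\in D(x)$ and $\langle T(x),y-x\rangle<0$, so there is no solution. With $X_n=[-4n,4n]^3$, all hypotheses of Theorem 3.1 of [5] other than $(A_1)$ hold, and $(B_1)$ holds vacuously.

The second example shows that Theorem 3.1 goes beyond coercive problems even for a constant constraint.

**Example 3.2** Let $X_0$ be a nonempty compact convex subset of a Hausdorff topological vector space $E_0$. Put $E=\mathbf R^d\times E_0$, $X=\mathbf R^d\times X_0$ and $D\equiv X$. Assume $(H_2)$, $(H_3)$ and the outward condition
$$(2u,w)\in P((u,w))\qquad\text{whenever }\|u\|_\infty\ge1,\ w\in X_0.$$
Take $K=[-1,1]^d\times X_0$, $Y=R=[-4,4]^d\times X_0$ and $S=\{(u,w)\in E:\|u\|_\infty\ge2\}$. The set $S$ is a union of $2d$ closed half-spaces.

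Here $\chi(Y)=1$, while $Y\cap S$ has the homotopy type of a sphere, so (a) holds. Since $R=([-4,4]^d\times E_0)\cap X$, Lemma 2.4 gives $X\subseteq I_R(x)$ for $x\in K$, so (b) holds. For (c), take $z=(2u,w)$. It lies in $R$ and in each of the half-spaces that contains $(u,w)$. Hence a solution exists.

The scalar problem with $\langle T(u,w),(u',w')\rangle=-\langle u,u'\rangle$ and $\eta(y,x)=y-x$ is of this kind. It violates $(A_0)$, and hence $(A_1)$, because a point $x$ maximizing the Euclidean norm of $u$ on a compact convex set $R$ satisfies $P(x)\cap R=\emptyset$.

Finally, the bound in Corollary 3.1 is the best one that depends only on the homotopy type of $W$, for every type of a finite complex. The use of Hopf's theorem for such a converse is in the spirit of [12].

**Theorem 3.5** (i) *Let $X=\mathbf R^d$, let $D$ satisfy $(H_1)$, and let $W$ be compact. Suppose that $\operatorname{int}D(x)\ne\emptyset$ for $x\in W$, and that $x\in\operatorname{int}D(x)$ for $x\in\operatorname{int}W$. Then there is a continuous $T:\mathbf R^d\to\mathbf R^d$ for which (2.2) has exactly $\nu(W)$ solutions.*

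(ii) *Every nonempty finite simplicial complex is homotopy equivalent to the set $W$ of some mapping $D$ as in (i), for some $d$.*

*Proof.* (i) Let $Y$ be a component of $W$. For a fixed cube, the set of $z$ for which $D(z)$ contains it is open, being the intersection of the lower sections at its vertices. Hence there are open sets $O_1,\dots,O_r$ covering $Y$, points $y_i$ and a cube $B=[-\varepsilon,\varepsilon]^d$ with $y_i+B\subseteq D(z)$ for $z\in O_i$. By Lemma 2.5, also $y_i+B\subseteq I_Y(z)$ for $z\in O_i$.

Let $\Delta$ be a cube containing $Y$ and all $y_i$ in its interior. Take a partition of unity $\varphi_0,\dots,\varphi_r$ on $\Delta$ with supports in $\Delta\setminus Y,O_1,\dots,O_r$, respectively. Put $y_0=y_1$, $f=\sum\varphi_iy_i$ and $g_t=(1-t)\mathrm{id}+tf$. By compactness there is $\tau\in(0,1)$ such that $g_t(x)+tB\subseteq O_i$ for $x\in\operatorname{supp}\varphi_i$, $i\ge1$ and $0\le t\le\tau$. Lemma 2.4(iii), applied with the targets $f(x)+b$ for $b\in B$, gives
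$$g_t(x)+tB\subseteq Y,\qquad x\in Y,\ 0\le t\le\tau.$$
So $g_t(Y)\subseteq\Omega:=\operatorname{int}Y$ for $0<t\le\tau$. It follows that $Y=\overline\Omega$ and that $f$ has no fixed point on $\partial\Omega$. Also $\Omega$ is connected, since each of its points is joined within $\Omega$ to the connected set $g_\tau(Y)$.

By Lemma 2.7, $\deg(\mathrm{id}-f,\Omega,0)=\chi(Y)$. Lemma 2.3 gives a continuous $T$ on $Y$, equal to $\mathrm{id}-f$ on $\partial\Omega$, with no zero if $\chi(Y)=0$ and exactly one zero otherwise. No $x\in\partial\Omega$ solves (2.2), because $f(x)\in D(x)$ and $\langle T(x),f(x)-x\rangle<0$. A point $x\in\Omega$ solves (2.2) exactly when $T(x)=0$, because $x\in\operatorname{int}D(x)$. We do this on each component and extend $T$ by Tietze's theorem.

(ii) We may assume that the complex $\Sigma$ has vertices $1,\dots,n$ with $n\ge2$. Realize it in the standard simplex $\sigma$ of the hyperplane $\{\sum x_i=1\}$, and identify this hyperplane with $\mathbf R^{n-1}$. A *nonface* is a nonempty set of vertices that spans no simplex of $\Sigma$. Let $\Lambda(x)$ be the set of indices $i$ at which $\min_{j\in J}x_j$ is attained for some nonface $J\ni i$. With $\varepsilon=1/(2n)$, put
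$$D(x)=\{y\in\sigma:y_i\le\varepsilon\text{ for all }i\in\Lambda(x)\}.$$
Each set $\{x:i\in\Lambda(x)\}$ is closed, so $(H_1)$ holds. The fixed point set is the compact set
$$W=\Big\{x\in\sigma:\min_{j\in J}x_j\le\varepsilon\text{ for every nonface }J\Big\}.$$

If $x\in W$, some coordinate $x_k$ exceeds $\varepsilon$, and then $k\notin\Lambda(x)$. So $D(x)$ contains all points of $\sigma$ near the $k$-th vertex and has nonempty interior. If $x\in\operatorname{int}W$, then $x\in\operatorname{int}\sigma$, and all the minima above are less than $\varepsilon$. Otherwise a small move toward the barycenter would leave $W$. Hence $x\in\operatorname{int}D(x)$.

Finally, $|\Sigma|\subseteq W$, and
$$r(x)_i=\frac{(x_i-\varepsilon)^+}{\sum_j(x_j-\varepsilon)^+}$$
defines a continuous mapping $r:W\to|\Sigma|$. The segment $[x,r(x)]$ stays in $W$, because coordinates not exceeding $\varepsilon$ do not increase along it. It stays in $|\Sigma|$ when $x\in|\Sigma|$. Thus $r$ is a homotopy equivalence. ∎
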